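# Training Dynamics of Softmax Self-Attention in High Dimensions: Nearly Tight Iteration Bounds for Stable Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many samples, training a softmax self-attention head on Gaussian linear regression is a matrix factorization problem. We show that with $n$ samples gradient descent can be slower by a factor nearly quadratic in the dimension $d$, even when the factorization is perfectly conditioned. We take isotropic covariates, a target and a noise covariance of operator norm at most one, $n\ge d^3$ and $\log n=o(d)$. Let the attention scores be scaled by $\beta$. Suppose gradient descent has a constant step size, starts from a value matrix of Frobenius norm $O(\sqrt d)$, and is *stable*: the loss stays $O(d)$, and the step size times the Gauss–Newton curvature stays bounded. We prove that it needs $\Omega(\beta^2d^2/\log^2n)$ iterations to improve on the zero predictor by order $d$ in both training and test loss. For orthogonal targets, a random orthogonal initial value matrix and zero initial scores, $O(\beta^2d^2)$ iterations suffice. This upper bound assumes $\log^3(n)/d\le\beta\le1$ and $d^{K_0}\le n\le\exp(d^{1/4})$ for an absolute constant $K_0$. In that setting we also determine the limiting learning curve exactly.

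## 1. Introduction

A softmax attention head with infinitely many centered Gaussian tokens acts linearly on its query (Castin et al., 2025). Anonymous (2026) uses this fact to identify the population loss of a self-attention regression model with a matrix factorization loss, and obtains an algorithm which converges geometrically, up to a statistical error of order nearly $1/n$. That algorithm is not plain gradient descent. Among other changes, it shrinks the key-query matrix to a small fixed norm and enlarges the value matrix to compensate. The multilayer result of Goel et al. (2026) uses a similar rescaling. In both works the rescaling serves to make empirical gradients concentrate, so it is natural to ask whether a better analysis could remove it.

Results in fixed dimension suggest that it could. Boursier and Boyer (2025) transfer the training dynamics of linear attention to softmax attention on sufficiently long prompts. Bohbot et al. (2025) and N. Yang (2026) give rates at which attention approaches its infinite-context limit. These results do not describe the cost of training as the dimension grows. Chen et al. (2024) do let the dimension grow, but they study gradient flow on an expected in-context loss, which has no step size or iteration count.

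A separate literature concerns the scale of the attention scores. Vaswani et al. (2017) multiply the scores by $d^{-1/2}$. G. Yang et al. (2021) and Bordelon et al. (2024) argue for $d^{-1}$, using infinite-width limits at fixed training time. Vashisht and Ramaswamy (2026) show that faster key-query learning sharpens attention in a token prediction model. We are not aware of an earlier lower bound on the number of training iterations in terms of the score scale and the dimension. In this paper we prove such a bound and show that it is nearly attained.

### 1.1. Main Contributions

We study the model and empirical loss of Anonymous (2026) with identity covariance, as $d\to\infty$. In this case the population version of their preconditioner is the identity, which isolates the role of the rescaling.

In Section 3 we prove a tradeoff which is invisible in the population loss. When $n\ge d^3$ and $\log n=o(d)$, every parameter which beats the zero predictor by order $d$ on both training and test data satisfies

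$$\|\text{value matrix}\|_F^2\times(\text{curvature in the key-query matrix})\gtrsim d^3/\log^2n .$$

At a balanced factorization of an orthogonal target, the same product for the population loss equals $d$.

In Section 4 we deduce that stable constant-step gradient descent with score scale $\beta$ needs $\Omega(\beta^2d^2/\log^2n)$ iterations. This holds from every initialization whose value matrix has Frobenius norm $O(\sqrt d)$, including the balanced global minima of the population loss.

We then solve the dynamics on the empirical loss for orthogonal targets and a random orthogonal initial value matrix, in the ranges of $n$ and $\beta$ given in the abstract. The Frobenius norm of the key-query matrix rises to

$$\rho=\sqrt{2\log(nd)}-\sqrt{2\log d}$$

and stops there, and the value matrix must make up the difference. After $t$ steps of size $\eta\le1/(\beta^2d\log n)$, with $\rho^2\eta t/d$ bounded, the excess test loss is $\frac d2\exp(-2\rho^2\eta t/d)+o(d)$.

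For orthogonal targets and $n$ a large fixed power of $d$, the optimal number of stable iterations is therefore as follows, up to logarithmic factors.

| Score scale $\beta$ | Population loss | Empirical loss |
|---|---|---|
| $1$ | $1$ | $d^2$ |
| $d^{-1/2}$ | $1$ | $d$ |
| $\log^3(n)/d$ | $1$ | $1$ |

Within this class of algorithms, the rescaling cannot be removed, and a relative rescaling of about $1/d$ is both necessary and sufficient for a polylogarithmic iteration count.

Two of our tools come from earlier work. A row of attention weights is an instance of the random energy model of Derrida (1981), which freezes at score scale $\sqrt{2\log n}$. Lucibello and Mézard (2024) use this connection for associative memories, and Giorlandino and Goldt (2025) use it for Transformers at initialization. Reducing an expected attention loss to moments of the weights by Gaussian integration by parts follows Chen et al. (2024).

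## 2. Model

We observe $n$ independent pairs $x_i\sim\mathcal N(0,I_d)$, $y_i=Mx_i+z_i\in\mathbb R^d$, where $z_i\sim\mathcal N(0,\Omega)$ is independent of $x_i$. Throughout, $\|M\|_{\rm op}\le1$ and $\|\Omega\|_{\rm op}\le1$. For $q\in\mathbb R^d$ define

$$\pi_j(q)=\frac{e^{q^\top x_j}}{\sum_{k=1}^ne^{q^\top x_k}},\qquad \mu(q)=\sum_j\pi_j(q)x_j,\qquad \Sigma(q)=\sum_j\pi_j(q)x_jx_j^\top-\mu(q)\mu(q)^\top .$$

The parameters $\theta=(A,B)$ are a value matrix and a key-query matrix, both $d\times d$. The prediction at $x$ is $A\mu(B^\top x)$. We write $\pi_{ij},\mu_i,\Sigma_i$ for the quantities above at $q=B^\top x_i$. The training and test losses are

$$\hat L(\theta)=\frac1{2n}\sum_{i=1}^n\|A\mu_i-y_i\|^2,\qquad L_n(\theta)=\frac12\mathbb E_{x,y}\|A\mu(B^\top x)-y\|^2,$$

where $(x,y)$ is a fresh pair. The population loss replaces $\mu(q)$ by its infinite-context limit $q$:

$$L(\theta)=L^\star+\tfrac12\|AB^\top-M\|_F^2,\qquad L^\star=\tfrac12\operatorname{Tr}\Omega .$$

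We call $\theta$ **$\epsilon$-nontrivial** if $\hat L(\theta)\le\hat L(0)-\epsilon d$ and $L_n(\theta)\le L_n(0)-\epsilon d$.

Gradient descent with step size $\eta$ and score scale $\beta$ is

$$A_{t+1}=A_t-\eta\nabla_A\hat L(\theta_t),\qquad B_{t+1}=B_t-\eta\beta^2\nabla_B\hat L(\theta_t).\tag{1}$$

This is ordinary gradient descent on $(A,\tilde B)$ when $B=\beta\tilde B$. Every fixed rescaling of the two matrices leads to an update of this form.

The diagonal blocks of the Gauss–Newton matrix of $\hat L$ have largest eigenvalues

$$\lambda_A(\theta)=\Big\|\frac1n\sum_i\mu_i\mu_i^\top\Big\|_{\rm op},\qquad \lambda_B(\theta)=\max_{\|\Delta\|_F=1}\frac1n\sum_i\|A\Sigma_i\Delta^\top x_i\|^2 .$$

A run of (1) is **$K$-stable** up to time $m$ if, for all $t\le m$,

$$\eta\lambda_A(\theta_t)\le K,\qquad \eta\beta^2\lambda_B(\theta_t)\le K,\qquad \hat L(\theta_t)\le Kd .$$

Stability of gradient descent on the model linearized at $\theta_t$ requires the first two conditions with $K=2$. We allow any constant $K$, and the loss need not decrease. The definition therefore allows the oscillations seen at the edge of stability (Cohen et al., 2021).

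All limits are as $d\to\infty$, and "with high probability" means with probability tending to one.

## 3. Structure of the finite-context loss

Our first result holds simultaneously for all parameters, with no restriction on their norms.

**Theorem 1** *Fix $\epsilon\in(0,1)$, and suppose $n\ge d^3$ and $\log n=o(d)$. There is $c=c(\epsilon)>0$ such that, with high probability, every $\epsilon$-nontrivial $\theta=(A,B)$ satisfies*

$$\|A\|_F^2\ge\frac{c\,d^2}{\log n},\qquad \lambda_B(\theta)\,\|A\|_F^2\ge\frac{c\,d^3}{\log^2n}.$$

The reason is that a prediction is a convex combination of $n$ values $Ax_j$, and a fresh label has correlation $O(\sqrt{\log(n)/d})$ with each of them. A good prediction must therefore come from cancellation among values much longer than itself. This cancellation makes the prediction sensitive to the attention weights.

The same effect appears in the mean test loss $\bar L(\theta)=\mathbb EL_n(\theta)$, taken over the training sample at fixed $\theta$. Apply the softmax to $n$ independent $\mathcal N(0,v)$ scores, let $Y_k$ be the sum of the $k$th powers of the weights, and set

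$$\nu(v)=\mathbb EY_2,\qquad \chi(v)=\mathbb E[Y_2+6Y_3-6Y_2^2].$$

**Proposition 2** *With $V=\|B^\top x\|^2$,*

$$\bar L(\theta)=L(\theta)+\frac12\mathbb E_x\Big[\nu(V)\|A\|_F^2+2\nu(V)\langle Mx,AB^\top x\rangle-\chi(V)\|AB^\top x\|^2\Big].$$

The first correction term rises steeply with $V$, and it is what stops the growth of $B$. Both statements are proved in Appendix B.

## 4. Main Results

**Theorem 3 (Lower bound)** *Fix $\epsilon\in(0,1)$ and $K\ge1$, and suppose $n\ge d^3$ and $\log n=o(d)$. There is $c=c(\epsilon,K)>0$ such that, with high probability, the following holds for all $\eta,\beta>0$, all $m$, and all $\theta_0$ with $\|A_0\|_F^2\le Kd$. If the run (1) is $K$-stable up to time $m$ and $\theta_m$ is $\epsilon$-nontrivial, then*

$$\eta m\ge\frac{c\,d}{\log n},\qquad m\ge\frac{c\,\beta^2d^2}{\log^2n}.$$

**Theorem 4 (Learning curve)** *There are absolute constants $K_0,K_1\ge3$ with the following property. Let $M$ and $A_0$ be deterministic orthogonal matrices with $|\operatorname{Tr}(M^\top A_0)|\le\sqrt d$, let $B_0=0$, and suppose*

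$$d^{K_0}\le n\le e^{d^{1/4}},\qquad \frac{\log^3n}{d}\le\beta\le1,\qquad 0<\eta\le\frac1{\beta^2d\log n}.$$

*Set $\rho=\sqrt{2\log(nd)}-\sqrt{2\log d}$ and $\tau_t=\rho^2\eta t/d$, and fix $0<\tau'<\tau$. With high probability, the run (1) is $K_1$-stable as long as $\tau_t\le\tau$, and uniformly over these $t$,*

$$L_n(\theta_t)-L^\star=\frac d2\big(e^{-2\tau_t}+o(1)\big).$$

*The same formula holds with $\hat L$ or $L$ in place of $L_n$. Moreover, $\|B_t\|_F=(1+o(1))\rho$ uniformly over $\tau'\le\tau_t\le\tau$.*

A Haar-random $A_0$, independent of the data, satisfies the trace condition with probability at least $1-1/d$. The condition keeps the training tokens from attending to themselves. If $\log n/\log d\to\infty$, then $\rho^2\sim2\log n$, and the excess loss is $\frac d2n^{-4\eta t/d}+o(d)$.

**Corollary 5** *Let $M,n,\beta$ be as in Theorem 4, and fix $\epsilon\in(0,\frac12)$ and $K\ge K_1$. Consider all $K$-stable runs with $\|A_0\|_F^2\le Kd$ and any step size. With high probability, the least number of iterations in which such a run reaches an $\epsilon$-nontrivial point lies between $c\beta^2d^2/\log^2n$ and $C\beta^2d^2$, where $c,C>0$ depend only on $\epsilon$ and $K$.*

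By comparison, gradient descent on $L$ from the initialization of Theorem 4 reaches excess loss $\epsilon d$ in $O(\log(2/\beta)+\log(1/\epsilon))$ iterations (Appendix A.3).

These results have several limits. A factor $\log^2n$ separates the two bounds. Theorem 4 resolves the loss only to precision $o(d)$, and we have not optimized $K_0$. Theorem 3 does not cover momentum, adaptive methods or step size schedules, and Appendix A.3 shows that its stability assumption cannot be dropped.

## Appendix A. Optimization

We write $\ell=\log n$ and take $d$ sufficiently large. The positive constants $c,C$ may change between lines. They are absolute, except in the proofs of Theorems 1 and 3, where they may depend on $\epsilon$ and $K$.

### A.1. Proof of Theorem 3

Assume the events of Theorem 1 and Lemma 6, and set $\hat y_i=A\mu_i$. Since $\nabla_A\hat L=\frac1n\sum_i(\hat y_i-y_i)\mu_i^\top$,

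$$-2\langle A,\nabla_A\hat L\rangle=\frac2n\sum_i\langle\hat y_i,y_i-\hat y_i\rangle\le\frac1{2n}\sum_i\|y_i\|^2\le2d,\qquad \|\nabla_A\hat L\|_F^2\le2\lambda_A\hat L .$$

Stability therefore gives $\|A_{t+1}\|_F^2\le\|A_t\|_F^2+(2+2K^2)\eta d$. By Theorem 1, $\|A_m\|_F^2\ge cd^2/\ell\ge2\|A_0\|_F^2$. It follows that

$$cd^2/\ell\le\|A_m\|_F^2\le C\eta md,$$

which is the first claim. For the second, Theorem 1 and stability at time $m$ give

$$c\beta^2d^3/\ell^2\le\beta^2\lambda_B(\theta_m)\|A_m\|_F^2\le Cmd\cdot\eta\beta^2\lambda_B(\theta_m)\le CKmd.\qquad\blacksquare$$

### A.2. Proof of Theorem 4

Set $J=M^\top A_0$. Every $\theta$ has a unique representation

$$A=M(aI+X)J,\qquad B=(bI+Z)J,\qquad \operatorname{Tr}X=\operatorname{Tr}Z=0.\tag{2}$$

The map $(A,B)\mapsto(aI+X,bI+Z)$ is an isometry, and we compute derivatives in these coordinates. Write $\theta_{a,b}$ for the point with $X=Z=0$, so that $\theta_0=\theta_{1,0}$. Define

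$$r=1-ab,\qquad v=db^2,\qquad \nu=\nu(v),\qquad \kappa=a^2\,\mathbb E\big[\|x\|^2\nu'(b^2\|x\|^2)\big].\tag{3}$$

We use three lemmas, proved below. Lemma 7 estimates the function $\nu$. Lemma 8 computes the derivatives of $\bar L$ at $\theta_{a,b}$. Lemma 9 compares $\hat L$ with $\bar L$ within distance $\delta^3$ of these points, where $\delta=n^{-c_0}$ for an absolute constant $c_0\le1/48$. We assume the event of Lemma 9. By taking $K_0$ large, we may assume that $\delta$ is smaller than any prescribed absolute power of $1/d$. The $o(1)$ terms below may depend on $\tau$, but are uniform in $t,\eta,\beta$.

Put $b_\star=\rho/\sqrt d$, $w_t=a_tb_\star$ and $r_0=e^{-\tau}/4$. Lemma 7(c) gives $\ell/d\le b_\star^2\le2\ell/d$. The assumptions then imply

$$\eta\beta=o(1),\qquad \eta b_\star^2=o(1),\qquad \eta\le d,\qquad \eta t\le d\ \text{ whenever }\tau_t\le\tau .$$

Let $t^*$ be the first time at which $w_t>1-2r_0$ or $\tau_{t+1}>\tau$. We show by induction that, for a suitable absolute constant $C_1\ge2$ and all $t\le t^*$:

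* **(I1)** $a_t\ge1-\eta t\delta\ge\frac12$ and $0\le b_t\le2\beta a_t$.
* **(I2)** $a_t\nu_t\le C_1/\sqrt d$.
* **(I3)** $\|X_t\|_F\le\gamma_ta_t$ and $\|Z_t\|_F\le2\gamma_tb_t$, where $\gamma_t=\delta^4\prod_{s<t}(1+4\eta b_s/a_s+\eta/d)$.

These hold at $t=0$, since $\nu(0)=1/n$. Suppose they hold through time $t$ and that $w_t\le1-2r_0$. We drop the index $t$ and mark time $t+1$ by a subscript $+$.

**Step 1: the update equations.** We have $a\le1/b_\star\le\sqrt{d/\ell}$. By (I2) and Lemma 7(c), $b\le\sqrt{2\ell/d}$, and

$$a\ge\sqrt d/\ell\quad\Longrightarrow\quad b\le(1+o(1))b_\star.\tag{4}$$

If instead $a<\sqrt d/\ell$, then $ab=o(1)$. In both cases $r_0\le r\le1$.

If $v\ge\ell$, then (I2) gives $a\nu\le C_1b/\sqrt\ell$. If $v<\ell$, then Lemma 7(c) gives $a\nu\le\sqrt d\,n^{-1/8}\le\delta^5$. Hence

$$a\nu\le o(b)+\delta^5.\tag{5}$$

Provided that $\gamma\le d^5\delta^4$, (I3) places $\theta$ within distance $\delta^3$ of $\theta_{a,b}$. Lemmas 8 and 9, together with (5) and $\ell\nu=o(1)$, then give

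$$a_+=a+(1+o(1))\eta rb+O(\eta\delta^5),\qquad b_+=b+\eta\beta^2\big((1+o(1))ra-\kappa b\big).\tag{6}$$

To verify the bound on $\gamma$, we use (6) at the earlier times $s<t$, where it holds by induction. Since $\eta b_s/a_s\le2\eta\beta=o(1)$, it gives

$$\sum_{s<t}\eta r_sb_s/a_s\le2\log a_t+1\le\log d+1 .$$

Also $b_s/a_s=r_sb_s/a_s+b_s^2$ and $\sum_{s<t}\eta b_s^2\le2\tau$. Thus $\gamma\le\delta^4d^4e^{5+8\tau}\le d^5\delta^4$, as required.

By Lemma 8 and (I2),

$$0\le\kappa\le Ca^2d\nu\le CC_1a\sqrt d.\tag{7}$$

So $h=\eta\beta^2(a^2+\kappa)$ is $o(1)$, and the second equation of (6) can be written as

$$b_+=(1-h)b+(1+o(1))\eta\beta^2a.\tag{8}$$

**Step 2: (I1) is preserved.** Equations (6) and (8) give $a_+\ge a-\eta\delta$ and $b_+\ge0$. Since $\kappa\ge0$ and $\delta^5=o(\beta)$,

$$2\beta a_+-b_+\ge(2\beta a-b)+\tfrac32\eta\beta r(b-\beta a)\ge(1-\eta\beta r)(2\beta a-b)\ge0 .$$

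**Step 3: (I2) is preserved.** By (6), (7) and $\eta\beta^2\le1/(d\ell)$,

$$|b_+-b|\le\frac{CC_1}{\ell\sqrt d}.\tag{9}$$

Hence $|v_+-v|=o(1)$, and Lemma 7(a) gives $\nu_+=(1+o(1))\nu$. Also $a_+=(1+o(1))a$. This settles the case $a\nu\le C_1/(2\sqrt d)$.

In the other case $\nu\ge1/d$. Then $\nu$ and $\nu_+$ lie strictly between $n^{-1/8}$ and $d^{-1/3}$, so $v$ and $v_+$ belong to the interval $\mathcal I$ of Lemma 7. Lemmas 7(b) and 8 and the bound $\ell\le d^{1/4}$ give $\kappa\ge ca^2d\nu/\sqrt\ell$. Since $b\ge\sqrt{\ell/d}$, we obtain $\kappa b\ge cC_1a/2$.

Choose $C_1$ so that this is at least $3a$. Then $b_+\le b-\eta\beta^2a$, and so $v_+\le v-\eta\beta^2abd$. Applying Lemma 7(b) again,

$$\log\frac{a_+\nu_+}{a\nu}\le\frac{\eta b}{a}\Big(2-\frac{c\beta^2a^2d}{\sqrt\ell}\Big)\le0 .$$

The last inequality holds because (I1) gives $\beta^2a^2d\ge v/4\ge\ell/4$.

**Step 4: (I3) is preserved.** The quantity $\Gamma=abd+a^2\ell$ of Lemma 8 is at most $Ca^2\sqrt{\ell d}$, so (I2) gives $\nu\sqrt\Gamma=o(1)$. Also $\nu\Gamma b\le3a\ell\nu=o(a)$. We take the traceless part of the update and apply Lemmas 8 and 9. Using (5), $r+ab=1$, $\eta b^2\le1$ and $h\le1$, we get

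$$\|X_+\|_F\le\gamma a+3\eta\gamma b+C\eta\delta^5,\qquad \|Z_+\|_F\le2\gamma(1-h)b+(1+o(1))\eta\beta^2\gamma a .$$

The second bound is at most $2\gamma b_+$ by (8). The first is at most $\gamma_+a_+$, because (6) gives

$$\gamma_+a_+\ge\gamma a+4\eta\gamma b+\eta\gamma a/d-C\eta\delta^5,$$

and $\gamma a/d\ge\delta^4/(2d)$ is much larger than $\delta^5$. This completes the induction.

**Step 5: the key-query norm stops at $\rho$.** If $b\le b_\star$, then (7) and Lemma 7 give $\kappa b\le Cad\,\nu(\rho^2)=o(a)$. By (6), we then have

$$b_+\ge b,\qquad \beta a_++b_+\ge(1+\eta\beta r_0/2)(\beta a+b).$$

The quantity $\beta a+b$ starts at $\beta$ and is at most $3\beta\sqrt d$. The initial period in which $b_t\le b_\star$ therefore has $\eta t\le C\log d/(\beta r_0)$. Since $\beta d\ge\ell^3$, this means $\tau_t=o(1)$.

After this period, $b_t$ can decrease only when it exceeds $b_\star$, and then only by the amount in (9). So $b_t\ge(1-o(1))b_\star$ up to time $t^*$. Each step now increases $a_t$ by at least $\eta r_0b_\star/2$. Hence $a_t\ge\sqrt d/\ell$ once $\tau_t$ has increased by a further $o(1)$. From then on, (4) and (6) give

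$$b_t=(1+o(1))b_\star,\qquad w_{t+1}=w_t+\eta b_\star^2\big(1-w_t+o(1)\big).$$

At all earlier times $|w_{t+1}-w_t|\le2\eta b_\star^2$, so $w_t=o(1)$ and $a_tb_t=o(1)$. Solving the linear recursion shows that, for all $t\le t^*$,

$$1-w_t=e^{-\tau_t}+o(1),\qquad r_t=e^{-\tau_t}+o(1).$$

In particular $w_{t^*}\le1-2r_0$. So $t^*$ is the last time with $\tau_t\le\tau$, and Step 1 also applies at $t^*$.

**Step 6: losses and stability.** By (I2), $a^2\nu\le C_1/\sqrt\ell=o(1)$. Lemma 8 gives $\bar L(\theta_{a,b})=L^\star+\frac d2r^2+o(d)$, and Lemma 9 transfers this to $L_n(\theta_t)$ and $\hat L(\theta_t)$. The claims about $L(\theta_t)$ and $\|B_t\|_F$ follow from $\|\theta_t-\theta_{a_t,b_t}\|_F\le\delta^3$.

Finally, $\hat L(\theta_t)\le2d$. Lemma 9, (5) and (I1) give

$$\eta\lambda_A\le C\eta(\nu+b^2+\delta)=o(1),\qquad \eta\beta^2\lambda_B\le\frac{C(a^2\ell^2+d\ell\,a^2\nu+1)}{d\ell}\le C.\qquad\blacksquare$$

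### A.3. Proof of Corollary 5 and two comparisons

**Proof of Corollary 5.** The lower bound is Theorem 3. For the upper bound, $L_n(0)$ and $\hat L(0)$ both equal $L^\star+d/2+o(d)$ with high probability. Choose $\tau$ with $1-e^{-2\tau}>2\epsilon$, and apply Theorem 4 with $\eta=1/(\beta^2d\ell)$. The number of iterations is at most $\tau d/(\eta\rho^2)\le\tau\beta^2d^2$. ∎

**The population dynamics.** Run (1) on $L$ from $\theta_{1,0}$, with $\beta\le1$ and $\eta=1/(4\beta)$. The iterates are of the form $\theta_{a,b}$. The variables $P=\beta a+b$ and $D=\beta a-b$ satisfy

$$P_+=(1+r/4)P,\qquad D_+=(1-r/4)D,\qquad r_+=r\Big(1-\frac{D^2}{4\beta}-\frac{ab}2-\frac{r\,ab}{16}\Big).$$

By induction, $0\le D\le\beta$ and $r$ is nonincreasing in $[0,1]$. Hence $P^2=D^2+4\beta ab\le5\beta$. Since $P_0=\beta$, we have $r\le1/2$ after $O(\log(2/\beta))$ steps. From then on $r_+\le3r/4$.

**Stability is needed.** Take $M,J,n$ as in Theorem 4. Start at $\theta_{0,b}$ with $b=\sqrt{\ell/d}$, and let $\eta=b^{-2}$. The gradient in $B$ vanishes because $A_0=0$. By Proposition 2, (12) and Lemma 9, $\theta_1$ is within $\delta^3$ of a point $\theta_{a,b}$ with $ab=1+o(1)$ and $\nu\le n^{-1/8}$. Its training and test losses are therefore $L^\star+o(d)$. So one very large step can land on a good point. For $\beta=1$ and fixed $K$, Theorem 3 shows that the run is not $K$-stable.

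## Appendix B. Structure of the finite-context loss

### B.1. Proof of Theorem 1

Set $k=\lfloor\epsilon d/8\rfloor$ and assume the events of Lemma 6. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $\Pi_j$ project onto its top $j$ left singular vectors. For any orthogonal projection $\Pi$ and vectors $f,y$, with $f'=(I-\Pi)f$,

$$\langle f,y\rangle-\tfrac12\|f\|^2\le\tfrac12\|\Pi y\|^2+\langle f',y\rangle-\tfrac12\|f'\|^2.\tag{10}$$

**The value matrix has many large singular values.** With $f=A\mu(B^\top x)$, the test condition reads $\mathbb E[\langle f,Mx\rangle-\frac12\|f\|^2]\ge\epsilon d$. Apply (10) with $\Pi_{2k}$, noting that $\frac12\mathbb E\|\Pi_{2k}Mx\|^2\le k$. Since $f$ is a convex combination of the vectors $Ax_j$, the Gaussian maximal inequality gives

$$\frac{\epsilon d}2\le\mathbb E_x\max_j\langle(I-\Pi_{2k})Ax_j,Mx\rangle\le\sqrt{2\ell}\cdot\sigma_{2k}\sqrt{2d}.$$

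Thus $\sigma_{2k}\ge\frac\epsilon4\sqrt{d/\ell}$, and $\|A\|_F^2\ge2k\sigma_{2k}^2\ge cd^2/\ell$.

**Many training predictions correlate with their labels.** Set $A'=(I-\Pi_k)A$, so that $\|A'\|_{\rm op}\le\|A\|_F/\sqrt k$. Let $P$ project onto the right singular vectors numbered $k+1,\dots,2k$. By $(E_3)$, all but $o(n)$ indices satisfy

$$\|A'x_i\|\ge\sigma_{2k}\|Px_i\|\ge cd/\sqrt\ell.\tag{11}$$

Put $f_i=A'\mu_i$ and $u_i=\langle f_i,y_i\rangle-\frac12\|f_i\|^2$. The training condition, (10) and $(E_1)$ show that the average of the $u_i$ is at least $\epsilon d-2k\ge\epsilon d/2$. Each $u_i$ is at most $\frac12\|y_i\|^2\le2d$. So $u_i\ge\epsilon d/4$ for at least $\epsilon n/8$ indices.

At least $\epsilon n/16$ of these indices also satisfy (11) and the inequalities in $(E_2)$ for $W=A'$. Fix such an index. Then $\|f_i\|\le2\|y_i\|\le4\sqrt d$, and

$$\pi_{ii}\langle y_i,A'x_i\rangle+\sum_{j\ne i}\pi_{ij}\langle y_i,A'x_j\rangle\ge\epsilon d/4 .$$

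**Each such prediction is sensitive to $B$.** Consider the matrix

$$S_i=A'\Sigma_iA'^\top=\sum_j\pi_{ij}(A'x_j)(A'x_j)^\top-f_if_i^\top .$$

Suppose first that the sum over $j\ne i$ is at least $\epsilon d/8$. By $(E_2)$, $\sum_j\pi_{ij}\|A'x_j\|\ge\epsilon d/(24\sqrt\ell)$. Jensen's inequality and $\ell=o(d)$ give

$$\|A\Sigma_i\|_F\|A\|_F\ge\operatorname{Tr}S_i\ge\frac{\epsilon^2d^2}{576\,\ell}-16d\ge\frac{cd^2}{\ell}.$$

Otherwise the term $j=i$ is at least $\epsilon d/8$, so $\pi_{ii}\|A'x_i\|\ge\epsilon\sqrt d/16$. By (11),

$$\|A\Sigma_i\|_F\frac{\|A\|_F}{\sqrt k}\ge\|S_i\|_{\rm op}\ge\pi_{ii}\|A'x_i\|^2-16d\ge\frac{cd^{3/2}}{\sqrt\ell}.$$

In both cases $\|A\Sigma_i\|_F\|A\|_F\ge cd^2/\ell$. Averaging over the $d^2$ elementary matrices $\Delta$ in the definition of $\lambda_B$, we conclude that

$$\lambda_B\ge\frac1{nd^2}\sum_i\|x_i\|^2\|A\Sigma_i\|_F^2\ge\frac{cd^3}{\ell^2\|A\|_F^2}.\qquad\blacksquare$$

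### B.2. Lemma used in the proof of Theorem 1

We use two standard facts.

1. For $N$ i.i.d. points and a class of sets of VC dimension $D$, the expected largest deviation between the number of points in a set and its mean is at most $C\sqrt{ND}$ (Vershynin, 2018, Theorem 8.3.23).
2. Suppose membership in a set is given by a Boolean formula in $s$ polynomial inequalities, each of degree at most $q$ in the point and in $k$ real parameters. Then the class has VC dimension at most $2k\log_2(8eqs)$ (Goldberg and Jerrum, 1995).

**Lemma 6** *Under the assumptions of Theorem 1, with $k=\lfloor\epsilon d/8\rfloor$, the following events hold with high probability. The $o(n)$ terms are uniform in $W$ and $P$.*

* $(E_1)$ *For all $i$, $d/2\le\|x_i\|^2\le2d$ and $\|y_i\|^2\le4d$. Also $\|\frac1n\sum_iy_iy_i^\top\|_{\rm op}\le4$.*
* $(E_2)$ *For every $W\in\mathbb R^{d\times d}$, all but $o(n)$ indices $i$ satisfy $\langle y_i,Wx_j\rangle\le3\sqrt\ell\,\|Wx_j\|$ for every $j\ne i$.*
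* $(E_3)$ *For every orthogonal projection $P$ of rank $k$, all but $o(n)$ indices $i$ satisfy $\|Px_i\|^2\ge k/2$.*

**Proof** The covariance of $y_i$ is at most $2I$, so $(E_1)$ follows from standard Gaussian norm and covariance concentration.

The sets $\{x:\|Px\|^2<k/2\}$ have probability at most $e^{-ck}$. They are halfspaces in the variable $xx^\top$, so their VC dimension is at most $d^2+1=o(n)$. This gives $(E_3)$.

For $(E_2)$, let $N(W)$ count the violating indices. Choose a uniformly random subset $I\subset[n]$, and let $N_I(W)$ count the $i\in I$ which violate the inequality for some $j\notin I$. Then $\mathbb E_IN_I(W)\ge N(W)/4$, so $\mathbb E\sup_WN(W)\le4\,\mathbb E\sup_WN_I(W)$.

Condition on $I$ and $(x_j)_{j\notin I}$. The labels $(y_i)_{i\in I}$ remain i.i.d., and $N_I(W)$ counts those in the set

$$\bigcup_{j\notin I}\big\{y:\ \langle y,Wx_j\rangle>0,\ \ \langle y,Wx_j\rangle^2>9\ell\|Wx_j\|^2\big\}.$$

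This set has probability at most $ne^{-9\ell/4}\le1/n$. As $W$ varies, these sets have VC dimension at most $Cd^2\ell$. Hence $\mathbb E\sup_WN_I(W)\le1+C\sqrt{nd^2\ell}=o(n)$, and Markov's inequality finishes the proof. ∎

### B.3. Proof of Proposition 2

Fix $q$, and let $\partial_j$ denote differentiation in the $j$th score $q^\top x_j$, so that $\partial_j\pi_k=\pi_k(\mathbf 1_{j=k}-\pi_j)$. Gaussian integration by parts gives

$$\mathbb E\mu=\mathbb E\Big[\sum_j\partial_j\pi_j\Big]q,\qquad \mathbb E\mu\mu^\top=\mathbb E[Y_2]\,I+\mathbb E\Big[\sum_{j,k}\partial_j\partial_k(\pi_j\pi_k)\Big]qq^\top .$$

The first sum equals $1-Y_2$. For the second, $\sum_k\partial_k(\pi_j\pi_k)=\pi_j^2+\pi_j-2\pi_jY_2$. Applying $\partial_j$ and summing gives $1-Y_2-6Y_3+6Y_2^2$. Therefore

$$\mathbb E\mu=(1-\nu)q,\qquad \mathbb E\mu\mu^\top=\nu I+(1-\chi)qq^\top,$$

with $\nu$ and $\chi$ evaluated at $\|q\|^2$. Substituting $q=B^\top x$ and expanding the square proves the claim. ∎

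## Appendix C. Lemmas used in the proof of Theorem 4

The assumptions of Theorem 4 are in force in Appendices C and D.

### C.1. The second moment of the softmax weights

Define $\omega(v)=\ell/\sqrt v-\sqrt v/2$ and the interval $\mathcal I=\{v\ge\ell:\omega(v)\ge1\}\subset[\ell,2\ell]$.

**Lemma 7**

*(a) The function $\nu$ is nondecreasing and at least $1/n$. The functions $\nu$ and $\chi$ are smooth on $[0,\infty)$, and they and their first two derivatives are at most $C\nu$ in absolute value.*

*(b) For $v\in\mathcal I$,*

$$c\,\ell^{-1/2}e^{-\omega(v)^2/2}\le\nu(v)\le C\ell^{-1/2}e^{-\omega(v)^2/2},\qquad \nu'(v)\ge c\,\ell^{-1/2}\nu(v).$$

*(c) We have $\rho^2\in\mathcal I$ and $\nu(\rho^2)=o(1/d)$. If $v\le\ell$, then $\nu(v)\le n^{-1/8}$. If $\nu(v)\le d^{-1/3}$, then $v\in[0,\ell]\cup\mathcal I$. If $\nu(v)\le\ell^2/d$, then $\sqrt v\le(1+o(1))\rho$.*

**Proof** (a) Write the scores as $sg_j$, where $s=\sqrt v$ and the $g_j$ are independent standard Gaussians. Clearly $Y_2\ge1/n$. Direct differentiation gives

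$$\partial_sY_2=\sum_{j,k}\pi_j\pi_k(\pi_j-\pi_k)(g_j-g_k),$$

and every summand is nonnegative. So $\nu$ is nondecreasing.

By the heat equation, differentiating an expectation in $v$ applies half the Laplacian $\Delta$ in the scores. From $\partial_jY_k=k(\pi_j^k-\pi_jY_k)$ we obtain

$$\Delta Y_k=k(k-1)Y_k-2k^2Y_{k+1}+k(k+1)Y_2Y_k,$$

$$\langle\nabla Y_k,\nabla Y_l\rangle=kl\,(Y_{k+l}-Y_{k+1}Y_l-Y_kY_{l+1}+Y_2Y_kY_l).$$

Thus $\Delta$ preserves the class of polynomials in $Y_2,Y_3,\dots$ with no constant term and with coefficients independent of $n$. Each such polynomial is $O(Y_2)$, since $0\le Y_k\le Y_2\le1$.

(b) Let $\omega=\omega(v)$ and $u=s+\omega$, and let $\varphi$ be the standard Gaussian density. Then

$$s+1\le u\le\tfrac32s,\qquad e^{su}=ne^{s^2/2},\qquad n\varphi(u)=\varphi(\omega)\ge cn^{-1/8}.$$

Let $S=\sum_{j\ge2}e^{sg_j}$, and let $S_0$ be the part of this sum with $g_j\le s$. The summands of $S_0$ lie in $[0,e^{s^2}]$, and $\mathbb ES_0=(n-1)e^{s^2/2}/2\ge e^{su}/4$. The Chernoff bound gives

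$$\Pr(S_0<e^{su}/8)\le\exp(-e^{s\omega}/32)\le\exp(-e^{\sqrt\ell}/32)\le n^{-2}.$$

Outside this event, $\pi_1\le8\min(1,e^{s(g_1-u)})$. Since $\varphi(u+y)\le\varphi(u)e^{-uy}$,

$$\nu=n\,\mathbb E\pi_1^2\le\frac1n+64\,n\varphi(u)\Big(\frac1u+\frac1{2s-u}\Big)\le\frac{C\varphi(\omega)}s.$$

For the lower bounds, consider the event

$$\mathcal E=\{S_0\ge e^{su}/8,\ \ S\le2e^{su},\ \ u\le g_1\le u+1/s\}.$$

By Markov's inequality and independence, $\Pr(\mathcal E)\ge c\varphi(u)/s$. On $\mathcal E$ the softmax denominator is at most $5e^{su}$, so $\pi_1\ge1/5$. This gives $\nu\ge c\varphi(\omega)/s$.

Also on $\mathcal E$, the keys $k$ with $g_k\le s$ have total weight at least $1/40$. Each of them satisfies $g_1-g_k\ge1$ and $\pi_k\le\pi_1/2$. So the terms with $j=1$ in the formula for $\partial_sY_2$ sum to at least $c$. By symmetry, $\partial_s\nu\ge cn\Pr(\mathcal E)\ge c\nu$. Dividing by $2s$ gives the bound on $\nu'$.

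(c) We have $\omega(\ell)=\sqrt\ell/2$ and $\omega(\rho^2)=\sqrt{2\log d}$. So $\rho^2\in\mathcal I$ when $n\ge d^8$, and (b) gives the bounds on $\nu(\rho^2)$ and $\nu(\ell)$. At the right endpoint of $\mathcal I$, (b) gives $\nu\ge c\ell^{-1/2}>d^{-1/3}$. Monotonicity now yields every claim except the last.

For the last claim we may assume $v\ge\rho^2$. Since $\ell^2/d\le d^{-1/3}$, we have $v\in\mathcal I$, and (b) gives $\omega(v)^2\ge2\log d-C\log\ell$. Hence $\omega(\rho^2)-\omega(v)\le C\sqrt{\log\ell}$. The derivative of $\omega$ in $\sqrt v$ is at most $-1/2$, so $\sqrt v\le\rho+C\sqrt{\log\ell}$. ∎

Let $0\le b\le\sqrt{2\ell/d}$ and $v=db^2$. Part (a) gives $\nu(v')\le\nu(v)e^{C|v'-v|}$ for all $v'$. The variable $b^2\|x\|^2-v$ is subexponential with scale $O(b^2\sqrt d)=O(\ell/\sqrt d)=o(1)$. It follows that, in $L^k$ for every fixed $k$,

$$\nu(b^2\|x\|^2)=O(\nu(v)),\qquad \nu'(b^2\|x\|^2)=\nu'(v)+O\big(\nu(v)\,\ell/\sqrt d\big).\tag{12}$$

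### C.2. Derivatives of the mean loss

**Lemma 8** *Use the notation (2) and (3). Suppose $a\ge\frac12$, $0\le b\le\sqrt{2\ell/d}$ and $ab\le1$. Then*

$$\bar L(\theta_{a,b})=L^\star+\tfrac d2r^2+O(da^2\nu),\qquad 0\le\kappa=a^2d\big(\nu'(v)+O(\nu\ell/\sqrt d)\big).$$

*The gradient of $\bar L$ at $\theta_{a,b}$ is $(g_aI,g_bI)$, where*

$$g_a=-rb+O(a\nu),\qquad g_b=-ra+\kappa b+O(a\ell\nu).$$

*The Hessian maps a traceless pair $(X,Z)$ to the traceless pair*

$$\big(b^2X+abZ^\top-rZ+R_1,\ \ (a^2+\kappa)Z+abX^\top-rX+R_2\big),$$

*where, with $\Gamma=abd+a^2\ell$,*

$$\|R_1\|_F\le C\nu\big(\|X\|_F+\sqrt\Gamma\|Z\|_F\big),\qquad \|R_2\|_F\le C\nu\big(\sqrt\Gamma\|X\|_F+\Gamma\|Z\|_F\big).$$

**Proof** The claim about $\kappa$ follows from (12) and $\nu'\ge0$. Put $W=(aI+X)(bI+Z)^\top$ and $V=\|(bI+Z)^\top x\|^2$. Proposition 2 gives $\bar L=L^\star+\frac12\|W-I\|_F^2+\Phi$, where

$$\Phi=\tfrac12\mathbb E\big[\nu(V)\|aI+X\|_F^2+2\nu(V)\,x^\top Wx-\chi(V)\|Wx\|^2\big].$$

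This is invariant under simultaneous orthogonal conjugation of the two matrices. So the gradient at any pair of scalar matrices is a pair of scalar matrices. The Hessian therefore preserves the space of such pairs and, being symmetric, also preserves the traceless pairs.

At $X=Z=0$ we have $V=b^2\|x\|^2$ and

$$\Phi/d=\tfrac12\mathbb E\big[a^2\nu(V)+\big(2ab\,\nu(V)-a^2b^2\chi(V)\big)\|x\|^2/d\big].$$

By Lemma 7(a) and (12), this is $O(a^2\nu)$, and its derivative in $a$ is $O(a\nu)$. Its derivative in $b$ is $\kappa b+O(a\nu+ab^2d\nu)$. This proves the formulas for the value and the gradient.

For the Hessian, the term $\frac12\|W-I\|_F^2$ produces all the explicit terms except $\kappa Z$. It remains to differentiate $\Phi$ twice along $(tX,tZ)$ at $t=0$. Set $\xi=\|X\|_F$ and $\zeta=\|Z\|_F$. A traceless Gaussian quadratic form is bounded in each fixed $L^k$ by a constant times the Frobenius norm of its matrix. Thus, in these norms,

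$$\dot V=2b\,x^\top Zx=O(b\zeta),\qquad \ddot V=2\|Z^\top x\|^2=O(\zeta^2).$$

Since $\|aI+tX\|_F^2=a^2d+t^2\xi^2$, the first term of $\Phi$ has second derivative

$$\xi^2\,\mathbb E\nu(V)+\tfrac12a^2d\,\mathbb E\big[\nu'(V)\ddot V+\nu''(V)\dot V^2\big]=\kappa\zeta^2+O\big(\nu(\xi^2+a^2\ell\zeta^2)\big).$$

Here we used rotation invariance to identify $\kappa$.

The matrix $\dot W=bX+aZ^\top$ is traceless, and $\ddot W=2XZ^\top$. So if $Q$ is either $x^\top Wx$ or $\|Wx\|^2$, then

$$Q=O(abd),\qquad \dot Q=O(\xi+a\zeta),\qquad \ddot Q=O(\xi^2+a^2\zeta^2).$$

By Hölder's inequality, the other two terms of $\Phi$ have second derivative $O(\nu(\xi^2+(abd+a^2)\zeta^2))$.

The remainder is thus a symmetric operator whose quadratic form is at most $C\nu(\xi^2+\Gamma\zeta^2)$ in absolute value. Multiplying it on both sides by $\operatorname{diag}(1,\Gamma^{-1/2})$ gives an operator of norm at most $C\nu$. This yields the bounds on $R_1$ and $R_2$. ∎

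## Appendix D. Concentration

The scores along our trajectory have variance of order $\log n$, which is outside the range of the concentration bounds of Anonymous (2026). We use instead that different queries rarely give large weight to the same key.

**Lemma 9** *There is an absolute constant $c_0\in(0,1/48]$ such that, with $\delta=n^{-c_0}$ and $K_0$ large enough, the following holds with high probability. For all $0\le a\le\sqrt d$, all $0\le b\le\sqrt{2\ell/d}$, and all $\theta$ with $\|\theta-\theta_{a,b}\|_F\le\delta^3$,*

$$\big\|\nabla\hat L(\theta)-\nabla\bar L(\theta_{a,b})-\nabla^2\bar L(\theta_{a,b})(\theta-\theta_{a,b})\big\|_F\le\delta^5,$$

$$|\hat L(\theta)-\bar L(\theta_{a,b})|+|L_n(\theta)-\bar L(\theta_{a,b})|\le\delta,$$

$$\lambda_A(\theta)\le C(\nu+b^2)+\delta,\qquad \lambda_B(\theta)\le Ca^2(\ell^2+d\ell\nu)+\delta .$$

**Proof** We first fix $(a,b)$, so that $B=bJ$.

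**Step 1: self-attention is small.** We have $|\operatorname{Tr}B|\le\sqrt{2\ell}$, $\|B\|_F^2\le2\ell$ and $\|B\|_{\rm op}\le1$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) states that

$$\Pr\big(|x^\top Bx-\operatorname{Tr}B|>t\big)\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|_{\rm op})\big).$$

Hence $x_1^\top Bx_1\le\ell/2$ except with probability $2n^{-c}$. Except with probability $e^{-cn}$, at least $n/3$ of the other scores in the first row are nonnegative. On these events $\pi_{11}\le3n^{-1/2}$, so $\mathbb E\pi_{11}\le Cn^{-c}$.

**Step 2: two rows have small overlap.** Let $O=\sum_j\pi_{1j}\pi_{2j}$. The keys $j=1,2$ contribute at most $\pi_{21}+\pi_{12}$, which has mean at most $2/(n-1)$ by symmetry.

Set $e_i=J^\top x_i/\|x_i\|$ for $i=1,2$. Except with probability $e^{-cd}\le1/n$, we have $\langle e_1,e_2\rangle\le1/5$. Condition on such $x_1,x_2$. Call a key $j\ge3$ *high for row $i$* if $\langle e_i,x_j\rangle>u$, where $u=\sqrt{3\ell/2}$. This event has probability at least $cn^{-3/4}/\sqrt\ell$.

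Except with probability $1/n$, each of the two rows has at least $n^{1/5}$ high keys. A key $j\ge3$ which is not high for a row then has weight at most $n^{-1/5}$ in that row. A Gaussian tail bound for $\langle e_1+e_2,x_j\rangle$ shows that some key is high for both rows with probability at most $ne^{-5u^2/6}=n^{-1/4}$. Outside these events, the keys $j\ge3$ contribute at most $2n^{-1/5}$ to $O$. Thus $\mathbb EO\le Cn^{-1/5}$.

**Step 3: concentration at one point.** Let $T_k(q)=\sum_j\pi_j(q)x_j^{\otimes k}$. Call $F$ an *observable* if it is a polynomial in the entries of $A$, $x$, $z$ and $T_1,T_2,T_3$ at $q=B^\top x$, with degree at most $C$ and with coefficients whose absolute values sum to at most $d^C$. The following are observables:

* the loss on one sample, and the entries of its gradient and Hessian in $\theta$;
* the entries of $\mu\mu^\top$;
* the coefficients of the quadratic form $\Delta\mapsto\|A\Sigma(q)\Delta^\top x\|^2$.

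Let $\hat F$ be the average of $F$ over the training pairs. Let $F_n$ be its expectation over a fresh pair, and put $\bar F=\mathbb EF_n$.

Write $z_j=\Omega^{1/2}g_j$ with $g_j$ standard Gaussian. Let $R$ be $d$ plus the largest norm among the standard Gaussian vectors involved, so that $\mathbb ER^k\le C_kd^k$. At fixed $q$, the derivative of $T_k$ in $x_j$ is

$$\pi_j\big[(x_j^{\otimes k}-T_k)\otimes q+\nabla(x_j^{\otimes k})\big],$$

which has norm at most $R^C\pi_j$. The derivative of $T_k$ in $q$ has norm at most $R^C$. Consequently

$$\|\nabla_{(x_j,g_j)}\hat F\|\le\frac{R^C}n\Big(1+\sum_i\pi_{ij}\Big).$$

The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\hat F\le d^C\big(n^{-1}+(\mathbb EO)^{1/2}\big)\le d^Cn^{-c}.$$

The same argument applies to the average of $F$ over $n$ fresh pairs. The conditional expectation of that average given the training sample is $F_n$, so $\operatorname{Var}F_n\le d^Cn^{-c}$ as well.

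Deleting key $j$ changes $T_k$ by at most $2R^k\pi_j$. Delete the first key from the first training row, and likewise from the row of a fresh query. Both rows then have the law of an independent query with $n-1$ keys. By Step 1 and Cauchy–Schwarz,

$$|\mathbb E\hat F-\bar F|\le d^C\big((\mathbb E\pi_{11})^{1/2}+n^{-1/2}\big).$$

Altogether, for an absolute constant $c_1\in(0,1]$,

$$\mathbb E|\hat F-\bar F|+\mathbb E|F_n-\bar F|\le d^Cn^{-c_1}.$$

**Step 4: uniformity.** With high probability $R\le2d$ for the training sample. On this event $\hat F$, $F_n$ and $\bar F$ are $d^C$-Lipschitz in $\theta$ on $\{\|A\|_F\le2d\}$, by the bound on the derivative of $T_k$ in $q$.

Take a grid of mesh $n^{-c_1/8}$ in $(a,b)$. It has at most $dn^{c_1/4}$ points. Apply Markov's inequality at level $n^{-c_1/8}$ to each of the $d^C$ observables listed above, at each grid point. The total failure probability is at most $d^Cn^{-5c_1/8}=o(1)$.

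Set $c_0=c_1/48$. Each listed observable then has error at most $d^C\delta^6$ at every $\theta_{a,b}$. The Hessian of $\hat L$ is $d^C$-Lipschitz, so the Taylor remainder of $\nabla\hat L$ at distance $\delta^3$ is also at most $d^C\delta^6$. Moving from $\theta_{a,b}$ to $\theta$ changes the losses and the Gauss–Newton blocks by at most $d^C\delta^3$. For $K_0$ large, this proves the first two claims. It also reduces the third to bounding the expected Gauss–Newton blocks for a fresh query at $\theta_{a,b}$.

**Step 5: expected curvature.** Appendix B.3 and (12) give $\mathbb E\mu\mu^\top\preceq C(\nu+b^2)I$, which proves the bound on $\lambda_A$.

For $\lambda_B$, fix $q$ and a unit vector $e$. Condition on the projections of the keys onto a plane containing $q$ and $e$, and let $G$ be the largest norm of these projections. In the formula

$$\Sigma(q)e=\sum_j\pi_j\langle e,x_j-\mu\rangle x_j,$$

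the scalar coefficients are now fixed, and the $j$th is at most $2G\pi_j$ in absolute value. The remaining components of the keys are independent standard Gaussians. Hence

$$\mathbb E\|\Sigma(q)e\|^2\le4\,\mathbb EG^4+4d\,\mathbb E[G^2Y_2].$$

Since $\Pr(G^2>t)\le ne^{-t/2}$, we have $\mathbb EG^4\le C\ell^2$ and

$$\mathbb E[G^2Y_2]\le4\ell\,\nu(\|q\|^2)+2/n\le C\ell\,\nu(\|q\|^2).$$

Take $e$ parallel to $\Delta^\top x$, recall that $A=aMJ$, and average over $x$ using (12). This gives

$$\mathbb E\|A\Sigma(B^\top x)\Delta^\top x\|^2\le Ca^2(\ell^2+d\ell\nu)\|\Delta\|_F^2.\qquad\blacksquare$$
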